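\documentclass[3p,twocolumn]{elsarticle}
\usepackage[colorlinks]{hyperref}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cU}{\mathcal{U}}
\begin{document}
\begin{frontmatter}
\title{A Converse of the Fooling Set Method for the Size of BDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Binary Decision Diagrams (BDDs) can explode because of a poor variable ordering or because of the function itself.
The standard way to establish the second cause is Bryant's method: choose key variables and show that every partition which is balanced on them has a large one-way fooling set.
In this paper, we prove a converse.
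If a Boolean function of $n$ variables has optimal BDD width $2^w$, then for suitable key variables and a suitable balance the method proves a lower bound of at least $2^{w^2/(4n)}$.
With $t$ nested, adaptively chosen partitions, the provable exponent is at least $\frac{w}{4t}(w/n)^{1/t}$.
For every fixed $t$ and $w\le n/28$, this guarantee is optimal up to a constant factor and an additive $O(\log n)$, even if the partitions may be selected by arbitrary monotone rules.
Thus BDD size $2^{\Omega(n)}$ can always be shown with one partition, and size $2^{n^{\Omega(1)}}$ with a constant number of partitions.
On the other hand, for every fixed $t$ there is an explicit function for which $t$ partitions give only a polynomial bound, while $t+1$ partitions give an exponential one.
We call this function the Guarded Shift.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Whether a circuit can be formally verified often depends on whether its functions fit into memory as Reduced Ordered Binary Decision Diagrams (BDDs)~\cite{B86}.
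If they do not, a better variable ordering may help, or the function may have large BDDs under every ordering.
The usual tool for proving the latter is the fooling set method, which Bryant~\cite{B91} adapted from VLSI complexity~\cite{LS81} and applied to integer multiplication.
Exponential bounds for division~\cite{HY97} and a stronger bound for multiplication~\cite{W05} followed, and many more examples are collected in~\cite{W00}.
Kleinekath\"ofer, Mahzoon and Drechsler~\cite{KMD22} used the method for the shifted addition $A+(B\gg D)$, which is the reason why floating point adders are verified by case splitting~\cite{CB98}.
They close by pointing to the general task of understanding which functions have small BDDs and of telling the two causes of an explosion apart.

All of these results use the method in one direction.
To know whether it can solve the general task, the other direction is needed: \emph{does every function with large BDDs have a fooling set proof?}
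This is not obvious.
A fooling set proof inspects one level of the BDD.
If all such proofs fail, we obtain many partitions with few subfunctions, but these partitions may cross each other, and they need not belong to a common ordering.

We are not aware of an earlier general converse.
For graphs, small balanced separators of all subgraphs bound the pathwidth up to a logarithmic factor~\cite{BGHK95}.
For Boolean functions, Berkholz, Micun and Razgon~\cite{BMR26} obtain a BDD of quasi-polynomial size if the sets with few subfunctions already form a binary tree over the variables.
Qin~\cite{Q26} matches fooling sets with an upper bound for a restricted multiplication, in terms of a minimum over complete orderings.
Draisma, Kushilevitz and Weinreb~\cite{DKW11} study the limits of partition arguments for multiparty protocols.
The hierarchy of \v{D}uri\v{s} et al.~\cite{DHJSS04} counts the partitions available to a protocol, whereas we count those available to a proof.

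In this paper we determine the worst-case power of the method.
Let $2^w$ be the optimal BDD width of a function of $n$ variables.
We show that one balanced partition, with freely chosen key variables and balance, always proves a bound of $2^{w^2/(4n)}$.
If the method may be repeated inside one side of the previous partition, then $t$ partitions prove an exponent of at least
\begin{align}
\frac{w}{4t}\Big(\frac wn\Big)^{1/t}. \label{eq:main}
\end{align}
We then construct functions which show that, for fixed $t$ and $1\le w\le n/28$, this is optimal up to a constant factor and an additive $O(\log n)$.
The construction also defeats arguments which cut an ordering at the first point where an arbitrary monotone condition holds.
In particular, the analogy with graphs fails.
The largest explosion for which one partition can give merely a polynomial bound has size $2^{\Theta(\sqrt{n\log n})}$, and each additional partition can gain an exponential factor.

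\section{Preliminaries}
Throughout, $f$ is a Boolean function on a set $X$ of $n\ge1$ variables, and logarithms have base~2.

\subsection{Binary Decision Diagrams}
An assignment $l$ to a set $L\subseteq X$ defines the \emph{subfunction} $f|_l$ on the remaining variables.
Let $N(L)$ be the number of different subfunctions obtained in this way.
We call
\begin{align*}
c(L)=\log N(L)
\end{align*}
the \emph{cost} of $L$. Clearly $0\le c(L)\le|L|$.

A \emph{prefix} of a variable ordering is the set of its first $i$ variables, where $0\le i\le n$.
The nodes of the BDD correspond to the subfunctions at the prefixes (see~\cite{W00}).
We therefore define the \emph{width} of an ordering as the largest $N(L)$ over its prefixes, and we write $2^{w(f)}$ for the smallest width of any ordering.
The smallest BDD for $f$ has between $2^{w(f)}$ and $(n+1)2^{w(f)}$ nodes.

\subsection{Fooling sets}
\begin{definition}
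Let $Y\subseteq X$ be a set of \emph{key variables} and $1\le k\le|Y|$.
A partition $(L,R)$ of $X$ is \emph{balanced} for $(Y,k)$ if $|L\cap Y|=k$.
Its \emph{balance} is $\omega=k/|Y|$.
\end{definition}

\begin{definition}
A \emph{(one-way) fooling set} for $(L,R)$ is a set of assignments to $L$ such that any two different members $l,l'$ satisfy $f(l\cdot r)\ne f(l'\cdot r)$ for some assignment $r$ to $R$.
\end{definition}

This is the notion for BDDs from~\cite{B91}, in which $r$ may depend on both $l$ and $l'$.
Our converse refers to this notion.
Our impossibility results also cover the stricter variants in which one $r$ is attached to each $l$.

The largest fooling set for $(L,R)$ has exactly $N(L)$ members.
Every ordering has a prefix which is balanced for $(Y,k)$.
So the best lower bound which the method can give is $2^{b_1(f)}$, where
\begin{align}
b_1(f)=\max_{Y,k}\ \min_{L:\,|L\cap Y|=k} c(L). \label{eq:b1}
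\end{align}
The next example shows that this bound can be very weak.

\begin{example}\label{ex:matrix}
Let $m\ge5$ be odd, and let $A$ and $B$ be Boolean $h\times m$ matrices whose columns are numbered modulo $m$.
Let $f(A,B)=1$ if and only if there are columns $i\ne j$ such that
\begin{itemize}
\item $A\oplus B$ is 1 throughout the columns $i$ and $j$ and 0 everywhere else, and
\item column $i+j$ of $A$ has odd parity.
\end{itemize}
A \emph{cell} consists of the two variables at the same position of $A$ and $B$.

We first show $w(f)\ge(m-3)/2$.
Given an ordering, take a prefix $L$ which meets exactly $(m-3)/2$ columns.
In each of them select one cell which meets $L$.
For each 0/1 labelling $z$ of the selected cells, let $E_z$ be the matrix with $z$ in these cells and 0 elsewhere.
Let $l_z$ be the restriction of the input $A=B=E_z$ to $L$.
Suppose that $z$ is 1 and $z'$ is 0 in column $u$.
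There are $(m-1)/2$ disjoint pairs $\{i,j\}$ with $i+j=u$, so one of these pairs of columns avoids $L$.
Take the input $A=B=E_z$, invert the columns $i,j$ of $B$, and let $r$ be its part outside $L$.
Then $f(l_z\cdot r)=1$.
In $l_{z'}\cdot r$, at least one variable of the selected cell of column $u$ is 0.
Hence either $A\oplus B$ has a third nonzero column, or column $u$ of $A$ is zero.
So $f(l_{z'}\cdot r)=0$, and the $l_z$ form a fooling set.

Now let $L$ consist of whole cells.
If $L$ contains a whole row, a nonzero subfunction is determined by $\{i,j\}$ and one parity, so $N(L)\le2\binom m2+1\le m^2$.
If $L$ lies in one column, a nonzero subfunction is determined by the common value of $A\oplus B$ on $L$ and one parity, so $N(L)\le5$.
One additional variable at most doubles these numbers.

Let $h=m$, so that $n=2m^2$, and consider any $(Y,k)$.
Some column contains at least $|Y|/m$ key variables, and some row contains at most $|Y|/m$.
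If $k\le|Y|/m$, collect the variables of that column cell by cell until $k$ key variables are reached.
Otherwise start with that row and continue cell by cell.
Either way we get a balanced partition with $N(L)\le 2m^2$.
Thus $2^{b_1(f)}\le n$, although $w(f)=\Omega(\sqrt n)$.

For $h=2$ we have $n=4m$ and $w(f)=\Omega(n)$.
One row contains at most half of $Y$, so the customary balance $\omega=1/2$ proves no more than $2m^2$.
A converse must therefore leave the balance free.
\end{example}

\subsection{Nested partitions}
If a partition turns out to have only small fooling sets, a proof can go on and split one of its sides again.
We describe such proofs by a game between a prover and an adversary who claims to know a good ordering.

\begin{definition}\label{def:game}
A \emph{window} $[P,Q]$ is a pair of sets $P\subseteq Q\subseteq X$.
The game starts with $[\emptyset,X]$, and each round has three steps.
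\begin{enumerate}
\item The prover chooses $Y\subseteq Q\setminus P$ and $1\le k\le|Y|$.
\item The adversary announces a set $L$ with $P\subseteq L\subseteq Q$ and $|L\cap Y|=k$.
\item The prover continues with $[P,L]$ or $[L,Q]$.
\end{enumerate}
The game ends after $t$ rounds or when $P=Q$.
Its score is the largest cost among $X$ and the announced sets.
The largest score which the prover can force is $b_t(f)$.
\end{definition}

For $t=1$ this agrees with Eq.~(\ref{eq:b1}).
The lower bound in Example~\ref{ex:matrix} used another kind of rule, since it counted columns instead of key variables.
For the impossibility results we admit all rules of this kind.

\begin{definition}\label{def:monotone}
In the \emph{monotone game}, the prover chooses any family $\cU$ of subsets of $X$ which is closed under supersets and satisfies $P\notin\cU$ and $Q\in\cU$.
The adversary announces two sets $L^-\notin\cU$ and $L^+\in\cU$ which differ in one variable and satisfy $P\subseteq L^-\subset L^+\subseteq Q$.
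The prover picks $L\in\{L^-,L^+\}$ and continues with $[P,L]$ or $[L,Q]$.
The largest score which the prover can force in $t$ rounds is $b_t^*(f)$.
\end{definition}

\begin{lemma}\label{lem:sound}
For all $t\ge 1$, $b_t(f)\le b_t^*(f)\le w(f)$.
\end{lemma}
\begin{proof}
The move $(Y,k)$ is simulated by $\cU=\{L:|L\cap Y|\ge k\}$ and the choice $L=L^+$.
For the second inequality, the adversary fixes an optimal ordering and always answers with its prefixes.
\end{proof}

With $\lceil\log n\rceil$ rounds we have $b_t(f)=w(f)$ for a trivial reason.
If the prover always halves $Q\setminus P$, the answers of an adversary strategy over all plays spell out a complete ordering.
The question is what can be proven with fewer rounds.

\section{Converse of the Fooling Set Method}
We have to turn cheap partitions into a good ordering.
Two points distinguish this from the corresponding argument for graph separators:
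\begin{itemize}
\item Intersections: The intersection of two cheap sets can be expensive. So we cannot bisect the two sides of a partition recursively.
\item Unions: The union of two cheap sets is cheap, even if they overlap. We therefore build the ordering from the top and balance the number of steps against their length.
\end{itemize}

\begin{example}\label{ex:shift}
Let $B$ have $2^d$ bits, and let $D$ and $D'$ have $d$ bits each.
Let $f=1$ if $D=D'$ and the lowest bit of $B\gg D$ is 1.
The sets $B\cup D$ and $B\cup D'$ have cost at most $d+1$.
Their intersection $B$ has cost $2^d$.
\end{example}

Product bounds like the following one are known from the reordering of BDDs~\cite{TI94,SW97}.
We include the short proof.

\begin{lemma}\label{lem:union}
For all $P,L\subseteq X$,
\begin{align*}
c(P\cup L)\le c(P)+c(L)\le c(P)+|L|.
\end{align*}
\end{lemma}
\begin{proof}
Choose one representative assignment for each subfunction at $P$, and likewise for $L$.
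Let $z$ be an assignment to $P\cup L$.
Replace its part on $P$ by the representative with the same subfunction.
In the result, replace the part on $L$ by its representative.
Neither step changes $f|_z$, because equal functions stay equal when further variables are fixed.
The final assignment agrees with the second representative on $L$ and with the first one on $P\setminus L$.
There are at most $N(P)N(L)$ such assignments.
\end{proof}

Our first theorem says that a large BDD is always accompanied by a set of key variables on which the fooling sets grow at a steady exponential rate.
The removal of non-expanding sets in the proof is a familiar idea from graph theory (see e.g.~\cite{BPTW10}).

\begin{theorem}\label{thm:one}
Let $v>0$ and $k=\lceil v/2\rceil$.
For every $f$, at least one of the following holds.
\begin{enumerate}
\item Some ordering has width less than $2^v$.
\item There is a set $Y$ of at least $k$ variables such that every $L\subseteq X$ with $1\le|L\cap Y|\le k$ satisfies
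\begin{align*}
c(L)>\frac{v}{2n}\,|L\cap Y|.
\end{align*}
\end{enumerate}
In particular, $b_1(f)\ge w(f)^2/(4n)$.
\end{theorem}
\begin{proof}
Let $\varepsilon=v/(2n)$ and start with $P=\emptyset$.
As long as there is a nonempty $K\subseteq X\setminus P$ with $|K|\le k$ and
\begin{align*}
c(P\cup K)\le c(P)+\varepsilon|K|,
\end{align*}
append the variables of $K$ to the ordering and add them to $P$.
At all times $c(P)\le\varepsilon|P|\le v/2$.
When the process stops, let $Y=X\setminus P$.

If $|Y|<k$, append $Y$ as well.
Every prefix then consists of one of the intermediate sets $P$ and at most $k-1<v/2$ further variables.
Its cost is less than $v$, which is the first alternative.

Otherwise let $K=L\cap Y$ have between 1 and $k$ elements.
Then $P\cup K=P\cup L$.
Since the process has stopped, Lemma~\ref{lem:union} gives
\begin{align*}
c(P)+\varepsilon|K|<c(P\cup L)\le c(P)+c(L).
\end{align*}
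This is the second alternative.
For $v=w(f)>0$ the first alternative is impossible, so $(Y,k)$ shows $b_1(f)\ge\varepsilon k\ge v^2/(4n)$.
\end{proof}

The proof is constructive.
If one representative is stored for each subfunction at $P$, then for $v\ge1$ the process needs $(n+1)^{O(v)}$ equivalence tests between subfunctions.
It returns either the ordering or the key variables.

Theorem~\ref{thm:one} says nothing for $w(f)\le\sqrt n$.
Nested partitions reach below this threshold.

\begin{theorem}\label{thm:nested}
For every $f$ and every $t\ge1$,
\begin{align}
w(f)\le(t+1)\big(n\cdot b_t(f)^t\big)^{1/(t+1)}. \label{eq:upper}
\end{align}
In particular, $b_t(f)\ge\frac{w}{4t}(w/n)^{1/t}$ for $w=w(f)$.
\end{theorem}
\begin{proof}
Let $b=b_t(f)$.
Call a set \emph{$0$-cheap} if its cost is at most $b$.
For $j\ge1$, call $Q$ \emph{$j$-cheap} if $c(Q)\le b$ and, for all $Y\subseteq Q$ and $1\le k\le|Y|$, there is a $(j-1)$-cheap set $L\subseteq Q$ with $|L\cap Y|=k$.
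The adversary can keep the score at most $b$, in particular against provers who always continue with $[\emptyset,L]$.
Hence $X$ is $t$-cheap.

Fix integers $q,s\ge1$. We prove the following claim by induction on $j$.

\smallskip
\emph{If $Q$ is $j$-cheap and $P\subseteq X$ satisfies $|Q\setminus P|\le sq^j$, then $Q\setminus P$ has an ordering in which every proper prefix $K$ satisfies}
\begin{align}
c(P\cup K)\le c(P)+j(q-1)b+s-1. \label{eq:claim}
\end{align}

Note that $P$ need not be contained in $Q$.
For $j=0$ any ordering works, since $|K|\le s-1$.
For $j\ge1$ put $P_0=P$.
While $Y_i=Q\setminus P_i$ is nonempty, choose a $(j-1)$-cheap set $L_i\subseteq Q$ with
\begin{align*}
|L_i\cap Y_i|=\min\{|Y_i|,\,sq^{j-1}\}
\end{align*}
and put $P_{i+1}=P_i\cup L_i$.
There are at most $q$ steps.
So in each step $i\le q-1$, and Lemma~\ref{lem:union} gives $c(P_i)\le c(P)+(q-1)b$.
Order $L_i\setminus P_i=L_i\cap Y_i$ by the induction hypothesis for $L_i$ and $P_i$, and concatenate these orderings.
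For a proper prefix $K$ of the result, we have $P\cup K=P_i\cup K'$ for some $i$ and some proper prefix $K'$ of the $i$-th part.
The cost of this set is at most $c(P_i)+(j-1)(q-1)b+s-1$, which proves Eq.~(\ref{eq:claim}).

We apply the claim with $j=t$, $Q=X$ and $P=\emptyset$.
The only prefix which it does not cover is $X$, and $c(X)\le b$.
If $b=0$, the choice $s=1$, $q=n$ gives $w(f)=0$.
Otherwise let $\lambda=(n/b)^{1/(t+1)}\ge1$, $q=\lceil\lambda\rceil$ and $s=\lceil\lambda b\rceil$.
Then $sq^t\ge n$, and all prefixes have cost at most $(t+1)\lambda b$.
This is Eq.~(\ref{eq:upper}).
The last statement follows by solving for $b$ and using $(t+1)^{1+1/t}\le4t$.
\end{proof}

\section{Complexity of the Guarded Shift}
We now show that the loss in Theorem~\ref{thm:nested} is unavoidable, even in the monotone game.

\begin{theorem}\label{thm:tight}
Let $t\ge1$, $1\le v\le n/28$ and $\mu=v(v/n)^{1/t}$.
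There is an explicit function $f$ of at most $n$ variables with
\begin{align*}
w(f)\ge v,\qquad b_t^*(f)\le56t^2\big(9\mu+\lceil\log n\rceil\big).
\end{align*}
\end{theorem}

The construction builds on Example~\ref{ex:shift}.
Reading many operand bits is expensive unless a copy of the shift amount has been read.
We place these copies in variables which are themselves the operand of another shift, and we repeat this for $t$ levels.
The resulting trade-off resembles the one for multi-level checkpointing in reversible computation~\cite{Be89}.

\subsection{The function}
Let $t\ge1$, $q\ge2$, $d\ge1$ and $g\ge1$ be integers such that
\begin{align}
2d\text{ divides }g\quad\text{and}\quad q^tg\le2^d. \label{eq:param}
\end{align}
There are $M=q^t$ \emph{positions} $p=1,\dots,M$.
Each position has a register $T_{0,p}$ of $qg$ bits and registers $T_{1,p},\dots,T_{t,p}$ of $g$ bits each.
In addition there is a selector $S$ of $7d$ bits.
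All of these are disjoint, so the number of variables is
\begin{align}
q^t(q+t)g+7d. \label{eq:count}
\end{align}
For $0\le j\le t$, we divide the positions into consecutive \emph{intervals of level $j$}, each of length $q^j$.
For a set $I$ of positions, let $T_{j,I}=\bigcup_{p\in I}T_{j,p}$.

The bit indices of a register are divided into consecutive groups of size $2d$.
A \emph{field} is a set of $d$ indices from one group.
If at most half of the indices of a register are marked, then some field contains no marked index.

\begin{definition}
A \emph{case} consists of a level $j\in\{0,\dots,t\}$, an interval $I$ of level $j$, a position $a\in I$, a field $U$ for registers of length $qg$, and a field $V$ for registers of length $g$.
Its \emph{operand} $B$ is $T_{j,I}$, read in a fixed order.
Its \emph{shift words} are
\begin{itemize}
\item the field $U$ of $T_{0,a}$, and
\item if $j<t$, the field $V$ of $T_{j+1,p}$ for each $p\in I$.
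\end{itemize}
The case evaluates to 1 if and only if all shift words hold the same number $D$ and the lowest bit of $B\gg D$ is 1.
The \emph{Guarded Shift} $gShift$ outputs the value of the case named by $S$, and 0 if $S$ names no case.
\end{definition}

For $j=0$ one shift word is part of the operand, which does no harm.
By Eq.~(\ref{eq:param}), every operand bit can be addressed with $d$ bits.
Since $j$ and $a$ determine $I$, the number of cases is at most
\begin{align*}
(t+1)q^t\cdot qg4^d\cdot g4^d\le2^{7d}.
\end{align*}
Here we used that $t+1$, $q^tg$ and $qg$ are each at most $2^d$.
So the selector is long enough.

We will use two properties of a single case and a set $L$.
\begin{enumerate}
\item[(P1)] If $L$ avoids all shift words and contains $e$ operand bits, the case has at least $2^e$ subfunctions at $L$. Indeed, setting all shift words to the index of one of these bits outputs that bit.
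\item[(P2)] If $L$ contains a whole shift word, the case has at most $2^d+1$ subfunctions at $L$. Indeed, once $D$ is known the case is constant 0 or a conjunction of literals. So a nonzero subfunction is determined by $D$.
\end{enumerate}
By (P2), each case has width at most $2^d+1$ if a shift word is read first.
Like the shifted addition, the Guarded Shift thus becomes easy after case splitting.

\subsection{Every ordering is expensive}
\begin{lemma}\label{lem:hard}
$w(gShift)\ge qg/2$.
\end{lemma}
\begin{proof}
Suppose that all prefixes of some ordering have cost less than $qg/2$.
Fixing the selector cannot increase the number of subfunctions.
So by (P1), no prefix contains $qg/2$ operand bits of a case while avoiding all of its shift words.

Let $L_p$ be the shortest prefix which contains half of $T_{0,p}$.
For an interval $I$, let $L_I$ be the longest of the prefixes $L_p$ with $p\in I$.
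Then $L_I=L_a$ for some $a\in I$.
This prefix contains exactly half of $T_{0,a}$, so it avoids some field $U$ of $T_{0,a}$.

We show by induction on $j$ that every interval $I$ of level $j$ satisfies
\begin{align}
|L_I\cap T_{j,I}|\ge qg/2. \label{eq:ind}
\end{align}
For $j=0$ this holds by definition.
Assume it for level $j<t$, and let $I$ have level $j$.
Mark an index in $\{1,\dots,g\}$ if $L_I$ contains the bit with this index in some register $T_{j+1,p}$ with $p\in I$.
If $|L_I\cap T_{j+1,I}|\le g/2$, then some field $V$ is unmarked.
In that event $L_I$ avoids all shift words of the case $(j,I,a,U,V)$ and contains $qg/2$ of its operand bits, which is impossible.
Hence $|L_I\cap T_{j+1,I}|>g/2$.
An interval $I'$ of level $j+1$ consists of $q$ such intervals $I$, and $L_{I'}$ contains each $L_I$.
Summing over them gives Eq.~(\ref{eq:ind}) for $I'$.

A case of level $t$ has only one shift word.
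For the interval $I$ of level $t$, the prefix $L_I$ avoids the field $U$ of $T_{0,a}$ and satisfies Eq.~(\ref{eq:ind}).
This is a contradiction.
\end{proof}

\subsection{Every proof with $t$ partitions fails}
The adversary has no good ordering.
It uses instead a walk through cheap sets, which may also discard variables.
Discarding variables never leads into a family which is closed under supersets.
So a monotone rule can only stop the walk at a step which adds a variable.

We write $P\to_\gamma Q$ if there is a \emph{path} of sets from $P$ to $Q$ which adds one variable at a time and in which every set, including $P$ and $Q$, has cost at most $\gamma$.
By Lemma~\ref{lem:union}, for every set $K$,
\begin{align}
P\to_\gamma Q\ \ \Longrightarrow\ \ K\cup P\to_{\gamma+c(K)}K\cup Q. \label{eq:lift}
\end{align}
For $1\le j\le t$, let $H_{j,0}=\emptyset$, and for $1\le p\le M$ let
\begin{align*}
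H_{j,p}=S\cup T_{j,p}\cup\bigcup_{0\le i<j}\ \bigcup_{p'\le p}T_{i,p'}.
\end{align*}
This set contains all registers below level $j$ up to position $p$, but only one register of level $j$.
For $j\ge2$ we have
\begin{align}
H_{j-1,p'}\subseteq H_{j,p}\quad\text{whenever }p'\le p. \label{eq:contain}
\end{align}

\begin{lemma}\label{lem:paths}
Let $\beta=(t+5)g$. Then
\begin{enumerate}
\item[(a)] $H_{j,p}\to_\beta H_{j,p}\cup H_{j,p+1}$ for $1\le j\le t$ and $0\le p<M$,
\item[(b)] $H_{j-1,p}\to_\beta H_{j,p}$ for $2\le j\le t$ and $0\le p\le M$,
\item[(c)] $H_{t,M}\to_\beta X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p\ge1$, call $L$ \emph{$(j,p)$-regular} if $L\subseteq H_{j,p}$ and $L$ contains $S$, all $T_{0,p'}$ with $p'<p$, and $T_{1,p},\dots,T_{j,p}$.
In particular, $H_{j,p}$ is $(j,p)$-regular.
For such an $L$, consider a case with level $i$ and interval $I$.
\begin{itemize}
\item If $I$ lies entirely before $p$, then $L$ contains the shift word in $T_{0,a}$.
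\item If $I$ lies entirely after $p$, then $L$ contains no variable on which the case depends.
\item If $p\in I$ and $i<j$, then $L$ contains the shift word in $T_{i+1,p}$.
\item If $p\in I$ and $i\ge j$, then $L$ contains at most $g$ operand bits. It meets no shift word other than the one in $T_{0,a}$.
\end{itemize}
Together with (P2), this shows that every case has at most $2^{g+d}$ subfunctions at $L$.
Since $S\subseteq L$, we get
\begin{align*}
c(L)\le7d+g+d\le5g.
\end{align*}
By (P2), the same bound holds for every set which contains $S$ and all registers $T_{0,p}$.
This proves (c).

For (a) with $p\ge1$, first add $T_{1,p+1},\dots,T_{j,p+1}$.
These are at most $tg$ variables, so the cost stays at most $\beta$.
Then add $T_{0,p+1}$.
Every set in this second phase is the union of $T_{j,p}$ and a $(j,p+1)$-regular set, so its cost is at most $6g$.
For $p=0$, first add $S$ and $T_{1,1},\dots,T_{j,1}$, which are at most $7d+tg\le\beta$ variables.
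All later sets are $(j,1)$-regular.

Part (b) is trivial for $p=0$.
Otherwise add $T_{j,p}$ first, at cost at most $6g$.
All later sets are $(j,p)$-regular.
\end{proof}

\begin{lemma}\label{lem:adversary}
$b_t^*(gShift)\le2t(t+5)g$.
\end{lemma}
\begin{proof}
Call a window $[P,Q]$ \emph{$(j,\gamma)$-safe with index $p$}, where $0\le p\le M$, if
\begin{itemize}
\item $c(P)\le\gamma$,
\item $H_{j,p'}\subseteq Q$ for all $p'\le p$, and
\item $P\cup H_{j,p}\to_\gamma Q$.
\end{itemize}
By Lemma~\ref{lem:paths}(c), the initial window is $(t,\beta)$-safe with index $M$.
We show that in a $(j,\gamma)$-safe window the adversary can answer with sets of cost at most $\gamma+\beta$ such that, if $j\ge2$, every possible next window is $(j-1,\gamma+2\beta)$-safe.
Round $r$ then starts with $j=t-r+1$ and $\gamma=(2r-1)\beta$, so the score is at most $2t\beta$.

Let the prover choose $\cU$, and put $K_i=P\cup H_{j,i}$ for $0\le i\le p$.
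These sets lie between $P$ and $Q$, and $K_0=P\notin\cU$.
The adversary selects an index $i$ and a path as follows.
\begin{enumerate}
\item If $K_p\notin\cU$, take $i=p$ and the path $K_p\to_\gamma Q$.
\item Otherwise take $i<p$ with $K_i\notin\cU$ and $K_{i+1}\in\cU$. Add $P$ to all sets of the path in Lemma~\ref{lem:paths}(a). By Eq.~(\ref{eq:lift}) this gives $K_i\to_{\gamma+\beta}K_i\cup K_{i+1}$. The last set is in $\cU$, because $\cU$ is closed under supersets.
\end{enumerate}
In both cases the path stays in the window, starts outside $\cU$ and ends in $\cU$.
The adversary announces the two consecutive sets at which it enters $\cU$.
Both have cost at most $\gamma+\beta$.
Let $L$ be either of them, and let $j\ge2$.

\emph{The window $[P,L]$ is safe with index $i$.}
By Eq.~(\ref{eq:contain}), $H_{j-1,p'}\subseteq K_i\subseteq L$ for all $p'\le i$.
Lemma~\ref{lem:paths}(b), Eq.~(\ref{eq:lift}) and the selected path give
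\begin{align*}
P\cup H_{j-1,i}\to_{\gamma+\beta}K_i\to_{\gamma+\beta}L.
\end{align*}

\emph{The window $[L,Q]$ is safe as well.}
In the first case $L\to_\gamma Q$, so index 0 works.
In the second case we use index $p$.
The required inclusions follow from Eq.~(\ref{eq:contain}) and $H_{j,p}\subseteq Q$.
By construction $L=P\cup L_0$ for some $L_0\subseteq Q$ with $c(L_0)\le\beta$, so $L\cup H_{j,p}=L_0\cup K_p$.
Add $L$ to the path in Lemma~\ref{lem:paths}(b), and add $L_0$ to the path $K_p\to_\gamma Q$.
By Eq.~(\ref{eq:lift}),
\begin{align*}
L\cup H_{j-1,p}\to_{\gamma+2\beta}L_0\cup K_p\to_{\gamma+\beta}Q.
\end{align*}
So both windows are $(j-1,\gamma+2\beta)$-safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $d=\lceil\log n\rceil$, and let $g$ be the least multiple of $2d$ with $g\ge18\mu$.
Since $g\le18\mu+2d$, it suffices to achieve $b_t^*(f)\le28t^2g$.

If $tg\ge v$, take Example~\ref{ex:matrix} with $h=2$ and the least odd $m\ge2v+3$.
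This function has $4m\le8v+20\le28v\le n$ variables.
It satisfies $w(f)\ge v$ and $b_t^*(f)\le4m\le28tg$.

If $tg<v$, let $q=\lceil2v/g\rceil$.
Then $2t<q\le3v/g$, and in particular $q\ge3$.
Using $7d\le\frac72g$ and $(v/\mu)^t=n/v$, the number in Eq.~(\ref{eq:count}) is at most
\begin{align*}
2q^{t+1}g\le6v\Big(\frac{3v}{g}\Big)^t\le6v\Big(\frac{v}{6\mu}\Big)^t\le n.
\end{align*}
This also gives $q^tg\le2^d$, so Eq.~(\ref{eq:param}) holds.
Lemmas~\ref{lem:hard} and~\ref{lem:adversary} yield $w(gShift)\ge v$ and $b_t^*(gShift)\le12t^2g$.
\end{proof}

\section{Consequences}
\subsection{The number of partitions}
Theorems~\ref{thm:nested} and~\ref{thm:tight} tell us how many partitions are needed at each scale of BDD size.

\begin{corollary}\label{cor:classes}
Consider families $(f_n)$, where $f_n$ has at most $n$ variables. BDD size refers to the best ordering.
\begin{enumerate}
\item The BDD size is $2^{\Omega(n)}$ if and only if $b_1(f_n)=\Omega(n)$.
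\item The BDD size is $2^{n^{\Omega(1)}}$ if and only if $b_t(f_n)=n^{\Omega(1)}$ for some constant $t$.
\item Fix $t$ and let $v_t=(n\log^tn)^{1/(t+1)}$. If $b_t(f_n)=O(\log n)$, then $w(f_n)=O(v_t)$. There is an explicit family with $w(f_n)=\Theta(v_t)$ and
\begin{align*}
b_t^*(f_n)&=O(\log n),\\
b_{t+1}(f_n)&=\Omega\big(n^{1/(t+1)^2}\big).
\end{align*}
\item For $t=\lceil\log n/\log\log n\rceil$, the BDD size is quasi-polynomial if and only if $b_t(f_n)$ is polylogarithmic. For every $t=o(\log n/\log\log n)$ this equivalence fails for some family, even with $b_t^*$ in place of $b_t$.
\end{enumerate}
\end{corollary}
\begin{proof}
The logarithm of the BDD size differs from $w$ by at most $\log(n+1)$, and $b_t\le w$ by Lemma~\ref{lem:sound}.
So item~1 follows from Theorem~\ref{thm:one}.
For item~2, if $w\ge n^\varepsilon$ and $t\ge2/\varepsilon$, then Theorem~\ref{thm:nested} gives $b_t\ge n^{\varepsilon/2}/(4t)$.

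The first part of item~3 is Eq.~(\ref{eq:upper}).
For the second part, apply Theorem~\ref{thm:tight} with $v=v_t$, for which $\mu=\log n$.
Then apply Theorem~\ref{thm:nested} with $t+1$ rounds and $w\ge n^{1/(t+1)}$.

In the first part of item~4 we have $n^{1/t}\le\log n$, so $b_t\ge w/(4t\log n)$ whenever $w\ge1$.
For the second part, apply Theorem~\ref{thm:tight} with $v=n^{1/(t+1)}$.
Then $\mu=1$ and $b_t^*=O(\log^3n)$, while $v$ grows faster than every power of $\log n$.
\end{proof}

\subsection{Other diagram types}
The proofs of Theorems~\ref{thm:one} and~\ref{thm:nested} use only $0\le c(L)\le|L|$ and Lemma~\ref{lem:union}.
Both facts remain true for functions with any range.
They also remain true if subfunctions are counted up to an equivalence which is preserved when variables are fixed.
Examples are equality up to an additive constant and equality up to a nonzero factor.

Hence both theorems hold for multi-terminal and edge-valued BDDs~\cite{W00}, with $w$ and $b_t$ defined from the corresponding count.
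They also hold for BMDs and *BMDs~\cite{BC95}.
The nodes of a BMD correspond to the moments of $f$, which are the subfunctions of the coefficient table of its multilinear polynomial.
A *BMD identifies moments which differ by a nonzero factor.

The situation changes if linear combinations of subfunctions are allowed.
Fix a field, and let $\rk(L)\le N(L)$ be the rank of the matrix with entries $f(l\cdot r)$.
For any ordering, $f$ is a product of matrices, one depending on each variable, whose dimensions are the ranks of the prefixes~\cite{O11}.
This representation is called a \emph{tensor train}.
For a common ordering, tensor trains support equivalence tests and binary Boolean operations in polynomial time~\cite{ONNY25}.
The following observation shows that every function for which one partition gives only a polynomial bound has a tensor train of quasi-polynomial dimension.

\begin{proposition}
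Every $f$ has an ordering in which all prefixes have rank at most $2^{b_1(f)\lceil\log n\rceil}$.
\end{proposition}
\begin{proof}
We have $\rk(P\cup L)\le\rk(P)\rk(L)$ (see also~\cite{CHLW14}).
To see this, repeat the proof of Lemma~\ref{lem:union} with representatives whose subfunctions form a basis, and replace each assignment by a linear combination of them.
Since $\rk(X\setminus L)=\rk(L)$, the same bound holds for $P\cap L$.

Let $b=b_1(f)$.
We show by induction on $e$ that every $Y$ with $|Y|\le2^e$ has an ordering whose prefixes have the form $Y\cap K$ with $\rk(K)\le2^{be}$.
For $|Y|\le1$ take $K=\emptyset$ and $K=X$.
Otherwise choose $L$ with $|L\cap Y|=\lfloor|Y|/2\rfloor$ and $c(L)\le b$.
Order $Y\cap L$ and then $Y\setminus L$ by induction.
Each prefix is $Y\cap(L\cap K)$ or $Y\cap(L\cup K)$ with $\rk(K)\le2^{b(e-1)}$, which completes the induction.
Finally take $Y=X$.
\end{proof}

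\section{Conclusion}
We have shown that every exponential BDD explosion which is caused by the function has a fooling set proof.
One partition suffices for size $2^{\Omega(n)}$, and a constant number of nested partitions suffices for size $2^{n^{\Omega(1)}}$.
The Guarded Shift shows that this constant has to grow as the exponent shrinks.
It also shows that, for a fixed number of partitions, no monotone rule improves on counting key variables in the worst case, apart from a constant factor and an additive $O(\log n)$ in the exponent.

Our bounds leave a gap of order $t^3$, which matters at the border between polynomial and superpolynomial size.
It remains open whether $o(\log n)$ partitions always suffice to prove that a superpolynomial BDD size is superpolynomial.
It would also be useful to identify classes of arithmetic functions for which one partition already determines $w(f)$ up to a constant factor.

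\begin{thebibliography}{99}
\bibitem{B86} R.~E. Bryant, Graph-based algorithms for Boolean function manipulation, IEEE Trans. Comput. 35 (1986) 677--691.
\bibitem{B91} R.~E. Bryant, On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication, IEEE Trans. Comput. 40 (1991) 205--213.
\bibitem{LS81} R.~J. Lipton, R.~Sedgewick, Lower bounds for VLSI, in: Proc. STOC, 1981.
\bibitem{HY97} T.~Horiyama, S.~Yajima, Exponential lower bounds on the size of OBDDs representing integer division, in: Proc. ISAAC, 1997.
\bibitem{W05} P.~Woelfel, Bounds on the OBDD-size of integer multiplication via universal hashing, J. Comput. Syst. Sci. 71 (2005) 520--534.
\bibitem{W00} I.~Wegener, Branching Programs and Binary Decision Diagrams, SIAM, 2000.
\bibitem{KMD22} J.~Kleinekath\"ofer, A.~Mahzoon, R.~Drechsler, Lower bound proof for the size of BDDs representing a shifted addition, arXiv:2209.12477, 2022.
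\bibitem{CB98} Y.-A. Chen, R.~E. Bryant, Verification of floating-point adders, in: Proc. CAV, 1998.
\bibitem{BGHK95} H.~L. Bodlaender, J.~R. Gilbert, H.~Hafsteinsson, T.~Kloks, Approximating treewidth, pathwidth, frontsize, and shortest elimination tree, J. Algorithms 18 (1995) 238--255.
\bibitem{BMR26} C.~Berkholz, M.~Micun, I.~Razgon, Restructuring tree decision diagrams, arXiv:2609.21842, 2026.
\bibitem{Q26} T.~Qin, Upper and lower bounds on the OBDD-width of a special integer multiplication, arXiv:2608.30664, 2026.
\bibitem{DKW11} J.~Draisma, E.~Kushilevitz, E.~Weinreb, Partition arguments in multiparty communication complexity, arXiv:0909.5684, 2009.
\bibitem{DHJSS04} P.~\v{D}uri\v{s}, J.~Hromkovi\v{c}, S.~Jukna, M.~Sauerhoff, G.~Schnitger, On multipartition communication complexity, in: Proc. STACS, 2001.
\bibitem{TI94} S.~Tani, H.~Imai, A reordering operation for an ordered binary decision diagram and an extended framework for combinatorics of graphs, in: Proc. ISAAC, 1994.
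\bibitem{SW97} P.~Savick\'y, I.~Wegener, Efficient algorithms for the transformation between different types of binary decision diagrams, Acta Inform. 34 (1997) 245--256.
\bibitem{BPTW10} J.~B\"ottcher, K.~P. Pruessmann, A.~Taraz, A.~W\"urfl, Bandwidth, expansion, treewidth, separators and universality for bounded-degree graphs, European J. Combin. 31 (2010) 1217--1227.
\bibitem{Be89} C.~H. Bennett, Time/space trade-offs for reversible computation, SIAM J. Comput. 18 (1989) 766--776.
\bibitem{BC95} R.~E. Bryant, Y.-A. Chen, Verification of arithmetic circuits with binary moment diagrams, in: Proc. DAC, 1995.
\bibitem{O11} I.~V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011) 2295--2317.
\bibitem{ONNY25} R.~Onaka, K.~Nakamura, M.~Nishino, N.~Yasuda, Tensor decomposition meets knowledge compilation: A study comparing tensor trains with OBDDs, arXiv:2502.03702, 2025.
\bibitem{CHLW14} J.~Cadney, M.~Huber, N.~Linden, A.~Winter, Inequalities for the ranks of multipartite quantum states, Linear Algebra Appl. 452 (2014) 153--171.
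\end{thebibliography}
\end{document}
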